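\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\I}{\mathbb I}
\newcommand{\Hd}{\dot H_{\diamond}}
\newcommand{\HH}{\mathcal H}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\EE}{\mathcal E}
\newcommand{\CC}{\mathscr C}
\newcommand{\PP}{P_{\Pi}^N}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\curl}{curl}

\title{Linear smoothing of $2D$ Navier-Stokes flows:\\ Failure of the parametric rate}
\author{Claude}
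\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Konen and Nickl showed that Bayesian data assimilation recovers the state of the periodic two-dimensional Navier-Stokes system at rate $1/\sqrt N$ from $N$ noisy samples, and asked whether linear smoothing can attain the associated local asymptotic minimax constant. The answer is shown to be negative for all estimators that are affine in the responses, with arbitrary dependence on the design. For any viscosity, any smooth forcing and an initial condition drawn from a Gaussian measure in a broad class, $\sqrt N$ times the $L^2$-error of such estimators diverges in probability. The minimax constant can be attained at any one prescribed smooth initial condition, but never at two. For the unforced equations the loss is quantified. Up to a factor $\log\log N$, the best squared pointwise error of a linear smoother is $(\log N)^3/N$ inside the observation window and $(\log N)^4/N$ at its endpoint. At any later time it exceeds $1/N$ by a positive power of $N$.
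\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Linear smoothers in a periodic Navier-Stokes model}

The velocity of a fluid can be estimated from scattered measurements in two quite different ways. One may fit the equations of motion to the data, for instance by computing a posterior distribution for the initial condition. Or one may form a weighted average of the measurements, as kernel smoothers, splines and kriging do. The second approach is much cheaper, and the weights can be adapted to the dynamics. For linear dynamics with a Gaussian initial condition the posterior mean is itself an average of this kind (\cite{K60}). In this article we study how much is lost by averaging when the dynamics are those of an incompressible viscous fluid.

We use the measurement model of \cite{NT24} and \cite{KN25}. Let $\Omega=\R^2/\Z^2$, let $\Hd$ be the space of divergence-free, mean-zero vector fields in $L^2(\Omega)^2$, and let $\Hd^s$, $s\in\R\cup\{\infty\}$, be the associated Sobolev scale. With $P$ the Leray projector, $A=-P\Delta$ and $B[u,v]=P[(u\cdot\nabla)v]$, denote by $u=u_\theta$ the solution of
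\begin{equation}\label{NS}
\frac{du}{dt}+\nu Au+B[u,u]=f,\qquad u(0)=\theta\in\Hd^2 .
\end{equation}
The viscosity $\nu>0$ and the time-independent forcing $f\in\Hd^\infty$ are known. The data, whose law is written $P_\theta^N$, are
\begin{equation}\label{model}
Y_i=u_\theta(X_i)+\varepsilon_i,\qquad X_i=(t_i,\omega_i),\qquad i=1,\dots,N,
\end{equation}
where the $X_i$ are uniform on $\XX=[0,T]\times\Omega$, $\varepsilon_i\sim N(0,I_{\R^2})$, and all these variables are independent.

A \emph{linear smoother} with values in a separable Banach space $\mathbb B$ is an estimator
\begin{equation}\label{lin}
\hat u=a+\sum_{i=1}^N W_iY_i ,
\end{equation}
where $a\in\mathbb B$ and the linear maps $W_i:\R^2\to\mathbb B$ are measurable functions of the design $X=(X_1,\dots,X_N)$. They may depend in any way on $N,\nu,f,T$ and on prior knowledge about $\theta$. The definition covers kernel, local polynomial, spline and series estimators, and Gaussian process regression with any mean and covariance, including those of $u_\theta$ under the true law of $\theta$. Conditionally on the ensemble, it also covers the mean of the one-step ensemble smoother of \cite{vLE96}. It does not cover weights that are tuned or updated using the responses, as in cross-validation or sequential ensemble filters.

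To say that a lower bound holds for typical flows we use a Gaussian reference measure. Let $(\phi_j)$ be the real trigonometric orthonormal basis of $\Hd$, so that $A\phi_j=\lambda_j\phi_j$ with $4\pi^2\le\lambda_j\simeq j$. Let $\Pi$ be the law of $\theta=\sum_j\sigma_jg_j\phi_j$, $g_j\sim^{iid}N(0,1)$, where the $\sigma_j$ do not depend on $N$ and satisfy
\begin{equation}\label{prior}
\sum_j\lambda_j^\beta\sigma_j^2<\infty\ \text{ for some }\beta>2,\qquad \sigma_j\ge e^{-c\sqrt{\lambda_j}}\ \text{ for some }c>0\text{ and all }j.
\end{equation}
Examples are $\mathcal N(0,\rho^2A^{-\alpha})$ with fixed $\alpha>3$, $\rho>0$, and the choice $\sigma_j=e^{-\sqrt{\lambda_j}}$, for which $\Pi(\Hd^\infty)=1$. We write $\PP$ for the joint law of $\theta\sim\Pi$ and the data.

\subsection{Main contributions}

Posterior consistency in the model (\ref{model}) was proved by \cite{NT24}. Building on \cite{N24}, \cite{KN25} obtained a functional Bernstein-von Mises theorem. Fix $0<t_{\min}<t_{\max}<\infty$ and let $\CC=C([t_{\min},t_{\max}],C(\Omega)^2)$, normed by the supremum over time, space and both components. Their Theorem 1.1 shows that for $\theta_0\in\Hd^\infty$ the posterior mean $\tilde\theta_N$ of a sufficiently regular rescaled Gaussian prior satisfies
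\begin{equation}\label{bvm}
\sqrt N\,(u_{\tilde\theta_N}-u_{\theta_0})\to^d U_{\theta_0}\quad\text{in }\CC ,
\end{equation}
where $U_{\theta_0}$ is a Gaussian solution of the equation linearised at $u_{\theta_0}$. Their Theorem 1.2 identifies $E\|U_{\theta_0}\|_\CC^2$ as a lower bound for the local asymptotic minimax risk. Directly after that theorem they leave open whether a linear smoothing method can attain this constant. Our first result shows that linear smoothers already fail to attain the rate.

\begin{theorem}\label{main}
Let $\nu,T,t_0>0$ and $f\in\Hd^\infty$, and let $\Pi$ satisfy (\ref{prior}). Then for every $M>0$, as $N\to\infty$,
$$
\sup_{\hat u}\ \PP\Big(\sqrt N\,\|\hat u-u_\theta(t_0)\|_{L^2}\le M\Big)\to0,
$$
where the supremum is over all linear smoothers with values in $L^2(\Omega)^2$.
\end{theorem}

By Fatou's lemma, any given sequence of linear smoothers thus fails to be $\sqrt N$-consistent at $\Pi$-almost every $\theta$. In contrast, when $\Pi(\Hd^\infty)=1$, (\ref{bvm}) and dominated convergence show that the error of $u_{\tilde\theta_N}$ is $O_{\PP}(1/\sqrt N)$, even in supremum norm.

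The minimax constant is a local notion, so one should also ask what can happen at exceptional initial conditions. Call a sequence $(\hat u_N)$ of $\CC$-valued estimators \emph{efficient at} $\theta_0\in\Hd^\infty$ if
\begin{equation}\label{eff}
\limsup_{N\to\infty}\,N E^N_{\theta_0+h/\sqrt N}\big\|\hat u_N-u_{\theta_0+h/\sqrt N}\big\|_\CC^2\le E\|U_{\theta_0}\|_\CC^2\qquad\forall\ h\in\Hd^\infty .
\end{equation}

\begin{theorem}\label{onepoint}
Let $\nu,T>0$ and $f\in\Hd^\infty$. For each $\theta_0\in\Hd^\infty$ there is a sequence of linear smoothers, depending on $\theta_0$, that is efficient at $\theta_0$. No sequence of linear smoothers is efficient at two distinct points of $\Hd^\infty$.
\end{theorem}

For unforced flows we can quantify the loss in Theorem \ref{main}, already for one velocity component at one point. Given $t_0>0$, $x_0\in\Omega$ and $p\in(0,1)$, define the best accuracy that linear smoothers achieve with probability $p$,
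$$
\epsilon_N=\inf\Big\{\delta>0:\ \PP\big(|\hat u-u_{\theta,1}(t_0,x_0)|\le\delta\big)\ge p\ \text{ for some real-valued linear smoother }\hat u\Big\}.
$$
The three classical tasks of data assimilation turn out to have three different rates.

\begin{theorem}\label{rates}
Let $f=0$, $\nu,T,t_0>0$, $x_0\in\Omega$, $p\in(0,1)$, and let $\Pi$ satisfy (\ref{prior}). There are constants $c,C>0$ and $0<\gamma_1\le\gamma_2<1$, depending on these quantities, such that for all large $N$
\begin{align*}
c\,\frac{(\log N)^3}{\log\log N}&\le N\epsilon_N^2\le C(\log N)^3&&\text{if }t_0<T\quad\text{(smoothing)},\\
c\,\frac{(\log N)^4}{\log\log N}&\le N\epsilon_N^2\le C(\log N)^4&&\text{if }t_0=T\quad\text{(filtering)},\\
N^{\gamma_1}&\le N\epsilon_N^2\le N^{\gamma_2}&&\text{if }t_0>T\quad\text{(forecasting)}.
\end{align*}
\end{theorem}

\begin{corollary}\label{minimax}
Let $s\ge2$ and let $\Theta$ be a ball of $\Hd^s$ with any centre and any positive radius, or the set of smooth elements of such a ball. For $f=0$ the bounds of Theorem \ref{rates} hold, with constants depending on $\Theta$, when $\epsilon_N^2$ is replaced by the linear minimax risk
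$$\inf_{\hat u\ \mathrm{linear}}\ \sup_{\theta\in\Theta}E_\theta^N|\hat u-u_{\theta,1}(t_0,x_0)|^2 .$$
\end{corollary}

The estimators behind the upper bounds use only that $u_\theta$ is analytic in $(t,x)$ for $t>0$. The power $(\log N)^3$ is the familiar cost of estimating an analytic function at a point, one logarithm for each variable; see \cite{GLT96} for one variable. So in smoothing and filtering, complete knowledge of the equations improves the risk of such a generic method by at most a factor $\log\log N$, as long as the method stays linear. In forecasting a power of $N$ is lost however short the lead time, and however large the viscosity. We do not close the $\log\log N$ gap, determine the forecasting exponent, or give a rate of divergence when $f\neq0$.

Linear estimators are well known to be suboptimal over many classes of spatially inhomogeneous functions. The reason is that their maximal quadratic risk does not change when the class is replaced by its convex hull; see \cite{DLM90}, \cite{DJ98} and \cite{HS20}. For classes of linear elliptic and hyperbolic equations with constant coefficients, on the other hand, \cite{D26} proves that kernel estimators are minimax optimal up to logarithms. Our lower bounds also start from the fact that the bias of (\ref{lin}) is an affine functional of $u_\theta$. The difficulty is to understand linear combinations of Navier-Stokes trajectories, which at positive times contain none of the bumps or jumps used in the classical constructions. We know of no earlier lower bound that separates linear from nonlinear estimators in this model.

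The proofs have three ingredients. First, a bias that is small on a set of positive $\Pi$-measure is small at all sufficiently regular initial conditions, including slightly complex ones (Proposition \ref{prop}). A $\sqrt N$-consistent smoother would therefore yield an exact linear formula for $u_\theta(t_0)$, valid at every amplitude. Second, no such formula exists (Proposition \ref{noformula}). Here we use an invariant cone and a degree argument, ideas taken from \cite{CFKM97}, to find large flows that vary rapidly at time $t_0$. Third, for Theorem \ref{rates} we show that about $L^3/\log L$ damped plane waves occur as Taylor coefficients of $\theta\mapsto u_\theta$, with amplitudes at least $e^{-CL}$ (Proposition \ref{waves}). Expansions of unforced flows in decaying exponentials go back to \cite{FS87}, and Fourier recursions for the linearisation at a sinusoidal flow to \cite{MS61}. Complex flows with one-sided spectrum have been used to study singularities, for instance by \cite{PMFB06}. We choose a complex background flow for which every term of the recursion is positive, so that nothing cancels.

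\subsection{Notation and preliminaries}\label{sec:not}

We write $\|u\|_{H^s}=\|A^{s/2}u\|_{L^2}$. The space $L^2(\XX)$ of vector fields is taken with respect to the uniform \emph{probability} measure. Constants $c,C$ may change from line to line. Put $T_*=\max(T,t_0,t_{\max})$ and let $\YY$ be the complexification of $C([0,T_*],\Hd^2)$. Point evaluations are uniformly bounded functionals on $\YY$. Real linear and bilinear maps, including the dot product, are extended to complex arguments without conjugation.

Let $e_k(x)=e^{2\pi\mathrm i k\cdot x}$, $k^\perp=(-k_2,k_1)$ and $q\wedge k=q_1k_2-q_2k_1$. The Cameron-Martin space $\HH$ of $\Pi$ has norm $\|h\|_\HH^2=\sum_j\sigma_j^{-2}|\ps h{\phi_j}|^2$. By (\ref{prior}) it embeds continuously and densely into $\Hd^\beta$, and for real or complex $h$
\begin{equation}\label{CM}
\|h\|_\HH\le e^{Cn}\|h\|_{L^2}\quad\text{if $h$ involves only frequencies }|k|\le n .
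\end{equation}

Let $\nabla^\perp=(-\partial_2,\partial_1)$, $\curl=\nabla^\perp\cdot$ and $J(\Psi,\Phi)=\nabla^\perp\Psi\cdot\nabla\Phi$. Then $J(e_q,e_k)=-4\pi^2(q\wedge k)e_{q+k}$ and $\curl B[\nabla^\perp\Psi,\nabla^\perp\Psi]=J(\Psi,\Delta\Psi)$. If $-\Delta\Psi=\Lambda\Psi$, it follows that $B[\nabla^\perp\Psi,\nabla^\perp\Psi]=0$ and, by polarisation,
\begin{equation}\label{curl}
\curl\big(B[\nabla^\perp\Psi,\nabla^\perp\Phi]+B[\nabla^\perp\Phi,\nabla^\perp\Psi]\big)=J\big(\Psi,(\Delta+\Lambda)\Phi\big).
\end{equation}

We use the following facts from \cite{KN25}, which hold on any finite time interval. They concern (\ref{NS}) and the linear equation
\begin{equation}\label{linPDE}
\frac{dv}{dt}+\nu Av+B[u_\theta,v]+B[v,u_\theta]=g,\qquad v(0)=h,
\end{equation}
whose solution for $g=0$ is denoted by $\I_\theta h$.
\begin{enumerate}
\item[(F1)] For $u,v\in\Hd^2$ we have $\ps{B[u,u]}u=\ps{B[u,u]}{Au}=0$ and $\|B[u,v]\|_{H^1}\le C\|u\|_{H^2}\|v\|_{H^2}$ (Propositions 3.1 and 3.4 there).
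\item[(F2)] Uniformly for $\theta$ in bounded subsets of $\Hd^2$, we have $\|u_\theta\|_\YY\le C$, and the solution of (\ref{linPDE}) satisfies $\|v\|_\YY\le C(\|h\|_{H^2}+\|g\|_{L^2([0,T_*],H^1)})$ (Propositions 3.6 and 4.1).
\item[(F3)] Let $\theta\in\Hd^\infty$. For integers $a<b$, the operator $\I_\theta$ is bounded from $\Hd^a$ to $C([0,T_*],\Hd^a)$ and to $C([\tau,T_*],\Hd^b)$ for every $\tau>0$. Moreover $\|\I_\theta h\|_{L^2(\XX)}\simeq\|h\|_{H^{-1}}$ (Propositions 3.9--3.11).
\end{enumerate}

\section{Risk bounds for linear smoothers}

This section contains the statistical arguments. They rely on results about the Navier-Stokes flow from Section \ref{sec:pde} and on two lemmas about functions of one variable from Section \ref{sec:one}. Neither of those sections uses the present one.

\subsection{Propagation of small bias}

Let $\psi\in\YY^*$ be real on real vector fields, and let $\hat u=a+\sum_iw_i\cdot Y_i$, $w_i\in\R^2$, be a linear smoother for $\psi(u_\theta)$. Given $X$ and $\theta$, its error has law $N(b(\theta),s^2)$, where
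\begin{equation}\label{bias}
s^2=\sum_i|w_i|^2,\qquad b(\theta)=a+\ell(u_\theta),\qquad \ell(v)=\sum_iw_i\cdot v(X_i)-\psi(v).
\end{equation}
By the Cauchy-Schwarz inequality, $\|\ell\|_{\YY^*}\le C(1+\sqrt Ns)$.

\begin{lemma}\label{reduce}
Suppose that $\PP(|\hat u-\psi(u_\theta)|\le\delta)\ge p$, and let $G$ be a set of designs of probability at least $1-p/4$. Then for some design in $G$, and a constant $C_p$ depending only on $p$,
$$s\le C_p\delta\qquad\text{and}\qquad\Pi(|b|\le C_p\delta)\ge p/4 .$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{reduce}]
The pairs $(X,\theta)$ for which $N(b(\theta),s^2)$ gives mass at least $p/2$ to $[-\delta,\delta]$ have probability at least $p/2$. For such a pair, bounding the normal density by its maximum gives $s\le2\delta/p$, and Chebyshev's inequality gives $|b(\theta)|\le\delta+s\sqrt{2/p}$. Intersect with $\{X\in G\}$ and apply Fubini's theorem.
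\end{proof}

By Lemma \ref{holo} below, $b$ extends holomorphically to a complex neighbourhood of $\Hd^2$. We want to pass from a set of positive measure to a prescribed point $h$. Straight lines through $h$ are of no use for this, because distinct dilates of $\Pi$ are mutually singular. We use instead a curve along which the high frequencies hardly move.

\begin{proposition}\label{prop}
For $p\in(0,1)$ and $H>0$ there are $\kappa,r\in(0,1)$ and $C>0$ with the following property. Let $b(\theta)=a+\ell(u_\theta)$, where $a\in\R$ and $\|\ell\|_{\YY^*}\le S$, $S\ge1$. If $\Pi(|b|\le\delta)\ge p$ for some $\delta\in(0,1]$, then
$$|b(h+\mathrm ih')|\le CS\delta^\kappa\qquad\text{whenever }\|h\|_\HH\le H,\ \|h'\|_\HH\le r .$$
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $\|h\|_\HH\le H+1$ and define
$$\Gamma(\zeta)=h+(\mathrm{Id}-A^{-\zeta})\theta,\qquad\text{so that }\Gamma(0)=h .$$
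For $\theta\sim\Pi$ and $\zeta\in[1,2]$ let $\Pi_\zeta$ be the law of $\Gamma(\zeta)$. With $s_j=1-\lambda_j^{-\zeta}\in[1/2,1]$, the Kullback-Leibler divergence satisfies
$$
\mathrm{KL}(\Pi\,\|\,\Pi_\zeta)=\sum_j\Big(\log s_j+\frac{1+\sigma_j^{-2}\ps h{\phi_j}^2}{2s_j^2}-\frac12\Big)\le C\Big(\|h\|_\HH^2+\sum_j\lambda_j^{-2}\Big)\le C_H .
$$
For every event $F$ we have $\mathrm{KL}(\Pi\,\|\,\Pi_\zeta)\ge\Pi(F)\log(1/\Pi_\zeta(F))-\log2$. Hence
$$\Pi_\zeta(|b|\le\delta)\ge p'\equiv e^{-(C_H+\log2)/p}\qquad\forall\ \zeta\in[1,2].$$
Choose $M_0$ with $\Pi(\|\theta\|_{H^\beta}>M_0)\le p'/2$. By Fubini's theorem we can fix $\theta$ with $\|\theta\|_{H^\beta}\le M_0$ such that $|b(\Gamma(\zeta))|\le\delta$ on a subset of $[1,2]$ of Lebesgue measure at least $p'/2$.

Put $\eta=(\beta-2)/4$. On the half-plane $\mathrm{Re}\,\zeta>-\eta$ the map $\Gamma$ is holomorphic with values in the complexification of $\Hd^2$. Since $\lambda^\eta\log\lambda\le C\lambda^{2\eta}$, both $\Gamma$ and $\Gamma'$ are bounded there in terms of $M_0$ and $H$. Also $\Gamma(\zeta)$ is real for real $\zeta$. So $\Gamma$ maps a rectangle $(-\eta,3)+\mathrm i(-\eta',\eta')$ into one of the domains $D_M$ of Lemma \ref{holo}, with $\eta'$ and $M$ independent of $h,\theta,b,\delta$. On $D_M$ we have $|\ell(u_\cdot)|\le CS$. As $|b|\le1$ at some point of $D_M$, also $|a|\le CS$, and so $|b|\le CS$ on $D_M$. Lemma \ref{twoconst}, applied to $b\circ\Gamma/(CS)$, now gives $|b(h)|\le CS\delta^{\kappa_1}$ for some $\kappa_1>0$.

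Finally let $\|h\|_\HH\le H$ and $\|h''\|_\HH=1$. For $r$ small enough, $\zeta\mapsto b(h+\zeta h'')$ is holomorphic and bounded by $CS$ on $(-1,1)+\mathrm i(-2r,2r)$. We have just shown that it is at most $CS\delta^{\kappa_1}$ on $[-1/2,1/2]$. A second application of Lemma \ref{twoconst} gives the claim for $\zeta\in\mathrm i[0,r]$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

If the theorem fails, there are $M,p>0$ and, for $N$ along a subsequence, linear smoothers with $\PP(\|\hat u_N-u_\theta(t_0)\|_{L^2}\le M/\sqrt N)\ge p$. By the law of large numbers there are sets $G_N$ of designs, with probability tending to one, such that for any choice of designs in $G_N$ the empirical measures converge weakly to the uniform law on $\XX$.

Fix $j$. Apply Lemma \ref{reduce} to $\ps{\hat u_N}{\phi_j}$, with $\psi(v)=\ps{v(t_0)}{\phi_j}$, $\delta=M/\sqrt N$ and $G=G_N$. We obtain deterministic designs and weights such that $Ns^2\le C$, hence $\|\ell_N\|_{\YY^*}\le C$, and $\Pi(|b_N|\le C/\sqrt N)\ge p/4$. Proposition \ref{prop} implies $b_N(h)\to0$ for every $h\in\HH$. Taking $h=0$ shows that the constants $a_N$ are bounded.

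The $\R^2$-valued measures $\mu_N=\sum_iw_i\delta_{X_i}$ satisfy
$$|\mu_N(v)|\le C\Big(\frac1N\sum_i|v(X_i)|^2\Big)^{1/2},\qquad v\in C(\XX)^2 .$$
Along a further subsequence $a_N$ converges and $\mu_N$ converges weakly to a measure $\mu$ with $|\mu(v)|\le C\|v\|_{L^2(\XX)}$. Thus $\mu$ has a square-integrable density. Passing to the limit in $b_N(\theta)\to0$, we find $a_j\in\R$ and $g_j\in L^2([0,T],L^2(\Omega)^2)$ such that
\begin{equation}\label{formula}
\ps{u_\theta(t_0)}{\phi_j}=a_j+\int_0^T\ps{g_j(t)}{u_\theta(t)}\,dt
\end{equation}
for all $\theta\in\HH$. By density and Lemma \ref{holo} this holds for all $\theta\in\Hd^2$. As $j$ was arbitrary, this contradicts Proposition \ref{noformula}. \qed

\subsection{Proof of Theorem \ref{onepoint}}

Fix $\theta_0\in\Hd^\infty$ and write $\I=\I_{\theta_0}$, $U=U_{\theta_0}$ and $V=E\|U\|_\CC^2$. By (F3), $\ps{\I h}{\I h'}_{L^2(\XX)}$ is an equivalent inner product on $\Hd^{-1}$. Orthonormalise $(\phi_j)$ for it, obtaining a basis $(h_j)$ of smooth fields, and put $v_j=\I h_j$. On $\XX$ the $v_j$ form an orthonormal basis of the closed subspace $\mathcal T_{\theta_0}=\I(\Hd^{-1})$ of $L^2(\XX)$. We also regard them as elements of $\CC$.

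By (F3) and (\ref{linPDE}), $\I$ maps $\Hd^{-3}$ boundedly into the Hilbert space $\mathbb H=H^1([t_{\min},t_{\max}],\Hd^2)$, which embeds into $\CC$. The inclusion $\Hd^{-1}\subset\Hd^{-3}$ is Hilbert-Schmidt, so $\sum_j\|v_j\|_{\mathbb H}^2<\infty$. By definition, $U$ is the image under $\I$ of the centred Gaussian field whose covariance is the inverse information operator (Section 2.3.1 in \cite{KN25}). That field has the law of $\sum_jg_jh_j$, so $U$ has the law of $\sum_jg_jv_j$. Finally, by Lemma \ref{holo},
\begin{equation}\label{dN}
d_N^h\equiv\sqrt N\,(u_{\theta_0+h/\sqrt N}-u_{\theta_0})\to\I h\quad\text{uniformly on }[0,T_*]\times\Omega,\qquad h\in\Hd^\infty .
\end{equation}

\subsubsection{Efficiency at one point}

For $x\in\XX$ and $y\in\R^2$ let $\mathsf K(x)y=\sum_j(v_j(x)\cdot y)v_j\in\mathbb H$. The series converges in mean square, $E\|\mathsf K(X_1)\|_{HS}^2=\sum_j\|v_j\|_{\mathbb H}^2$, and $E[\mathsf K(X_1)\,\I h(X_1)]=\I h$. Consider the linear smoother
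$$\hat u_N=u_{\theta_0}+\frac1N\sum_i\mathsf K(X_i)\big(Y_i-u_{\theta_0}(X_i)\big).$$
Under $\theta_0+h/\sqrt N$, its error multiplied by $\sqrt N$ equals
$$\frac1{\sqrt N}\sum_i\mathsf K(X_i)\varepsilon_i+\Big(\frac1N\sum_i\mathsf K(X_i)d_N^h(X_i)-d_N^h\Big).$$
The second term tends to zero in mean square in $\CC$, by (\ref{dN}) and the law of large numbers in $\mathbb H$. The first has the same covariance as $U$ and converges in law to $U$ in $\mathbb H$, by the central limit theorem. Its squared $\mathbb H$-norm has expectation $E\|U\|_{\mathbb H}^2$ for every $N$ and is therefore uniformly integrable. So is its squared $\CC$-norm, and (\ref{eff}) follows.

\subsubsection{Efficiency determines the weights}

Now let (\ref{lin}) be any sequence of linear smoothers that is efficient at $\theta_0$. Let $\psi\in\CC^*$ be the evaluation of one component at one point, define $w_i\in\R^2$ by $w_i\cdot y=\psi(W_iy)$, and put $\tilde\psi_{\theta_0}=\sum_j\psi(v_j)v_j\in\mathcal T_{\theta_0}$. We claim that
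\begin{equation}\label{weights}
\frac1N\sum_i|Nw_i-\tilde\psi_{\theta_0}(X_i)|^2\to0\quad\text{in probability}.
\end{equation}
This is a version of the uniqueness of efficient estimators in \cite{H72}. We give a direct proof for the loss $\|\cdot\|_\CC^2$. By convexity, any symmetric random element $S$ of $\CC$ satisfies
\begin{equation}\label{sym}
E\|S+y\|_\CC^2\ge\max\big(E\|S\|_\CC^2,\|y\|_\CC^2\big)\qquad\forall\ y\in\CC .
\end{equation}

Put $\mathsf G_Nv=\sum_iW_iv(X_i)$ and $\xi_N=\sqrt N\sum_iW_i\varepsilon_i$. Under $\theta_0+h/\sqrt N$ the rescaled error is $\xi_N+\beta_N(h)$, where $\beta_N(h)$ is a function of $X$ and $\beta_N(h)-\beta_N(0)=\mathsf G_Nd_N^h-d_N^h$. By (\ref{eff}) and (\ref{sym}), both $E\|\xi_N\|_\CC^2$ and $E\|\beta_N(h)\|_\CC^2$ are at most $V+o(1)$. For every evaluation $\psi$ we have $N\sum_i|w_i|^2\le E[\|\xi_N\|_\CC^2|X]$, and hence $\|\mathsf G_Nv\|_\CC^2\le E[\|\xi_N\|_\CC^2|X]\,\sup_\XX|v|^2$. Using (\ref{dN}) with $h=\tau h_j$ we deduce $\limsup_N\tau^2E\|\mathsf G_Nv_j-v_j\|_\CC^2\le4V$ for all $\tau>0$. Therefore
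\begin{equation}\label{unb}
\mathsf G_Nv_j\to v_j\quad\text{in probability in $\CC$, for every }j .
\end{equation}
Since $N\sum_i|w_i|^2=O_P(1)$, truncating the series for $\tilde\psi_{\theta_0}$ and using (\ref{unb}) shows that $\sum_iw_i\cdot\tilde\psi_{\theta_0}(X_i)\to\|\tilde\psi_{\theta_0}\|^2_{L^2(\XX)}$ in probability. Expand the square in (\ref{weights}). If (\ref{weights}) fails, we see that for some $\epsilon>0$ and along a subsequence
\begin{equation}\label{excess}
\Pr\Big(N\sum_i|w_i|^2\ge\sum_j\psi(v_j)^2+2\epsilon\Big)\ge\epsilon .
\end{equation}

Fix $n$ and condition on $X$. The Gaussian variables $N^{-1/2}\sum_iv_j(X_i)\cdot\varepsilon_i$, $j\le n$, have a covariance matrix that tends to the identity in probability, and their covariances with $\xi_N$ are the $\mathsf G_Nv_j$. On an event of probability tending to one we can orthonormalise them to $\gamma_1,\dots,\gamma_n$, and then $\tilde v_j\equiv E[\xi_N\gamma_j|X]\to v_j$ in probability by (\ref{unb}). Write
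$$\psi(\xi_N)=\sum_{j\le n}\psi(\tilde v_j)\gamma_j+d\,\gamma_0,\qquad d^2=N\sum_i|w_i|^2-\sum_{j\le n}\psi(\tilde v_j)^2,\quad d\ge0,$$
where $\gamma_0$ is standard normal and independent of $\gamma_1,\dots,\gamma_n$. The conditional expectation of $\xi_N$ given $X,\gamma_0,\dots,\gamma_n$ is $\sum_{j\le n}\gamma_j\tilde v_j+\gamma_0y$, where $\|y\|_\CC\ge\psi(y)=d$. Let $V_n=E\|\sum_{j\le n}g_jv_j\|_\CC^2$. Jensen's inequality and (\ref{sym}) give
$$E[\|\xi_N\|_\CC^2|X]\ge E\big[\max(V_n,\gamma_0^2d^2)\,\big|\,X\big]-o_P(1).$$
By (\ref{excess}), $d^2\ge\epsilon$ with probability at least $\epsilon-o(1)$. Taking expectations over the event on which the $o_P(1)$ term is small, and letting $N\to\infty$, yields $V\ge V_n+\epsilon E(\epsilon\gamma_0^2-V_n)_+$. Since $V_n\to V$ and $E(\epsilon\gamma_0^2-V)_+>0$, this is false for large $n$. So (\ref{weights}) holds.

\subsubsection{The weights determine the initial condition}

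The functions $\tilde\psi_{\theta_0}$, with $\psi$ ranging over all evaluations, span a dense subspace of $\mathcal T_{\theta_0}$. Indeed, $\ps{\tilde\psi_{\theta_0}}{\I h}_{L^2(\XX)}=\psi(\I h)$, so any $v=\I h$ orthogonal to all of them vanishes at time $t_{\min}$. For $t>0$ the field $v$ is smooth and satisfies $\|dv/dt+\nu Av\|_{L^2}\le C\|v\|_{H^1}$. Solutions of this inequality that vanish at one time vanish at all earlier times (\cite{BT73}). Hence $h=0$.

Suppose the same sequence is also efficient at $\theta_1$. By (\ref{weights}) and the law of large numbers, $\tilde\psi_{\theta_0}=\tilde\psi_{\theta_1}$ for all $\psi$, and so $\mathcal T_{\theta_0}=\mathcal T_{\theta_1}$. For smooth $h$ we thus have $\I_{\theta_0}h=\I_{\theta_1}h'$ on $[0,T]$ for some $h'\in\Hd^{-1}$. Continuity at $t=0$ forces $h'=h$. Comparing time derivatives at $t=0$ gives
$$B[\theta_0-\theta_1,h]+B[h,\theta_0-\theta_1]=0 .$$
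Write $\theta_0-\theta_1=\nabla^\perp\sum_{k\ne0}\Phi_ke_k$ and take, by complex linearity, $h=\nabla^\perp e_q$. Then (\ref{curl}) gives $(q\wedge k)(|q|^2-|k|^2)\Phi_k=0$ for all $q,k$. The choice $q=2k^\perp$ shows that $\Phi_k=0$, so $\theta_0=\theta_1$. \qed

\subsection{Proofs of Theorem \ref{rates} and Corollary \ref{minimax}}

In this subsection $f=0$ and $\psi(v)=v_1(t_0,x_0)$.

\subsubsection{Lower bounds}

Take $\kappa,r$ from Proposition \ref{prop}, applied with $p/4$ and $H=1$. For a large integer $L$ let $R$ be the smallest even integer with $R\ge\sqrt{\log L}$. With $A_0$ from Lemma \ref{bump}, let $M$ be the largest odd integer not exceeding $L/(2A_0)$, let $F$ be the function provided by that lemma, and put $K=\lfloor M/(4R)\rfloor\simeq L/\sqrt{\log L}$. Let $\mathcal Z$ be the set of $k\in\Z^2\cap[K,2K]^2$ with $k_1+k_2$ even, and define the test field
$$v(t,x)=\frac{F(t)}{|\mathcal Z|}\sum_{k\in\mathcal Z}\Big(1,-\frac{k_1}{k_2}\Big)e_k(x-x_0).$$
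Then $\psi(v)=1$. By Parseval's identity and Lemma \ref{bump},
\begin{equation}\label{vnorm}
\|v\|_{L^2(\XX)}^{-2}\ge\frac{cK^2}{\int_0^TF^2}\ge
\begin{cases}cL^3/\log L,&t_0<T,\\ cL^4/\log L,&t_0=T,\\ ce^{cL},&t_0>T.\end{cases}
\end{equation}
The field $v$ is a linear combination of the waves $\mathbf e_{k,n}$ from (\ref{wavedef}), with $k\in\mathcal Z$ and even $n\in[2M,L]$. The absolute values of the coefficients sum to at most $e^{CL}$, and for large $L$ all these pairs $(k,n)$ satisfy (\ref{adm}). Proposition \ref{waves} therefore provides $C_1$, independent of $L$, such that for all $b,\ell$ as in (\ref{bias})
\begin{equation}\label{lv}
|\ell(v)|\le e^{C_1L}\sup\{|b(h)|:\ h\text{ complex},\ \|h\|_\HH\le r\}.
\end{equation}

Choose $L=\lfloor\kappa\log N/(8C_1)\rfloor$. Suppose that a linear smoother satisfies $\PP(|\hat u-\psi(u_\theta)|\le\delta)\ge p$ for some $\delta\le N^{-1/2+\kappa/8}$. By Markov's inequality we may apply Lemma \ref{reduce} with
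$$G=\Big\{\sum_i|v(X_i)|^2\le\frac{4N}p\|v\|_{L^2(\XX)}^2\Big\}.$$
For the resulting design $s\le C_p\delta$, so $\|\ell\|_{\YY^*}\le CN^{\kappa/8}$. By Proposition \ref{prop} the supremum in (\ref{lv}) is at most $CN^{\kappa/8}\delta^\kappa\le CN^{-\kappa/4}$. Hence $|\ell(v)|\le CN^{-\kappa/8}\le1/2$ for large $N$. Since $\psi(v)=1$,
$$\frac12\le\Big|\sum_iw_i\cdot v(X_i)\Big|\le s\Big(\sum_i|v(X_i)|^2\Big)^{1/2}\le C\delta\sqrt N\,\|v\|_{L^2(\XX)} .$$
We conclude that $N\epsilon_N^2\ge\min\big(N^{\kappa/4},c\|v\|_{L^2(\XX)}^{-2}\big)$, and (\ref{vnorm}) gives the three lower bounds of Theorem \ref{rates}.

For the corollary take $\sigma_j=e^{-\sqrt{\lambda_j}}$. Then $\Pi$ is carried by $\Hd^\infty$ and has full support in $\Hd^s$, so $p\equiv\Pi(\Theta)/2>0$. For this $p$, Markov's inequality shows that $\epsilon_N^2$ is at most twice the linear minimax risk over $\Theta$.

\subsubsection{Upper bounds}

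It suffices to bound the mean squared error uniformly over an arbitrary ball of $\Hd^2$. This gives the corollary. The theorem follows from Markov's inequality on a ball of $\Pi$-measure at least $(1+p)/2$.

Let $\tau_0=\min(t_0,T)/2$ and $I=[\tau_0,T]$. We use the Gevrey regularity theorem of \cite{FT89} in the following form. For $f=0$ and $\theta$ in a bounded subset of $\Hd^1$, there are $c,C>0$ and a convex open set $D\subset\C$ containing $[\tau_0,T_*]$, all independent of $\theta$, such that the $k$-th Fourier coefficient of $u_\theta(t)$ extends holomorphically to $t\in D$ and is bounded there by $Ce^{-c|k|}$. Let $\mathsf D_L=\sum_{|k_1|,|k_2|\le L}e_k$ and
$$F_\theta(t)=\int_\Omega\mathsf D_L(x-x_0)u_{\theta,1}(t,x)\,dx .$$
Then $F_\theta$ is holomorphic and bounded on $D$, uniformly in $L$ and $\theta$, and $|F_\theta(t_0)-\psi(u_\theta)|\le Ce^{-cL}$. For real $g\in L^2(I)$, extended by zero, the linear smoother
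$$\hat u=\frac TN\sum_ig(t_i)\,\mathsf D_L(\omega_i-x_0)\,Y_{i,1}$$
has mean $\int_IgF_\theta$ and variance at most $CL^2\|g\|_{L^2(I)}^2/N$. We take $L=\lceil C'\log N\rceil$ with $C'$ large.

If $t_0\le T$, let $g=\sum_{j\le L}P_j(t_0)P_j$, where the $P_j$ are the orthonormal Legendre polynomials of $I$. The sequence $P_j(t_0)^2$ is bounded if $t_0<T$, and $P_j(T)^2\simeq j+1$. So $\|g\|^2_{L^2(I)}$ is at most $CL$ and $CL^2$, respectively. The kernel $g$ reproduces the value at $t_0$ of polynomials of degree at most $L$. By Bernstein's theorem, $F_\theta$ is uniformly within $Ce^{-cL}$ of such a polynomial on $I$. The bias is thus at most $CLe^{-cL}\le1/N$, and the first two upper bounds follow.

Let $t_0>T$. Any $F$ satisfies $|F|\le C\|F\|_{L^2(I)}$ on at least half of $I$. So Lemma \ref{twoconst} gives $\kappa'\in(0,1)$ such that, for all bounded holomorphic $F$ on $D$ and all $\tau>0$,
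$$|F(t_0)|\le C\|F\|_{L^2(I)}^{\kappa'}\|F\|_{L^\infty(D)}^{1-\kappa'}\le C\tau^{1-\kappa'}\|F\|_{L^2(I)}+C\tau^{-\kappa'}\|F\|_{L^\infty(D)} .$$
By the Hahn-Banach theorem, a linear functional dominated by a sum of two seminorms is a sum of two functionals dominated by one seminorm each. Apply this on the real space of those $F$ that are real on $D\cap\R$. We obtain $g$ with $\|g\|_{L^2(I)}\le C\tau^{1-\kappa'}$ and $|F_\theta(t_0)-\int_IgF_\theta|\le C\tau^{-\kappa'}$. With $\tau=\sqrt N$ the mean squared error is at most $CN^{-\kappa'}(\log N)^2$. \qed

\section{Linear relations among Navier-Stokes trajectories}\label{sec:pde}

\subsection{Complex initial conditions}

\begin{lemma}\label{holo}
For every $M>0$ there is $r_M>0$ such that $\theta\mapsto u_\theta$ extends to a bounded holomorphic map from
$$D_M=\{\theta+\mathrm i\theta':\ \theta,\theta'\in\Hd^2,\ \|\theta\|_{H^2}<M,\ \|\theta'\|_{H^2}<r_M\}$$
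into $\YY$. The extension solves (\ref{NS}), and its derivative in a direction $h$ solves (\ref{linPDE}) with $g=0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{holo}]
For real $\theta$ with $\|\theta\|_{H^2}<M$, let $\mathcal S(h,g)$ be the solution of (\ref{linPDE}), extended by complex linearity. If $w=\mathcal S(h,-B[w,w])$, then $u_\theta+w$ solves (\ref{NS}) with initial condition $\theta+h$. By (F1) and (F2) this fixed point equation is a contraction on a small ball of $\YY$ for all complex $h$ with $\|h\|_{H^2}<r_M$, uniformly in $\theta$. The Picard iterates are polynomials in $h$ and converge uniformly, so $w$ is holomorphic in $h$. The extensions around different real points agree on overlaps, by the identity theorem. The last claim follows by differentiating the time-integrated equation.
\end{proof}

\subsection{Absence of linear reproducing formulae}

A formula such as (\ref{formula}) forces trajectories, divided by their amplitude, to be equicontinuous in time. At large amplitude the quadratic term dominates, so this is possible only near steady Euler flows. We show that large solutions can be steered away from all steady Euler flows at time $t_0$.

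\begin{proposition}\label{noformula}
Let $\nu,T,t_0>0$ and $f\in\Hd^\infty$. There are no $a_j\in\R$ and $g_j\in L^2([0,T],L^2(\Omega)^2)$, $j\ge1$, such that (\ref{formula}) holds for all $j$ and all $\theta\in\Hd^2$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{noformula}]
Put $\Lambda=8\pi^2$. The two smallest distinct eigenvalues of $A$ are $\Lambda/2$ and $\Lambda$, and all others are at least $2\Lambda$. Let $P_1$ be the projection onto the first eigenspace, and $P_\EE$ the projection onto the sum $\EE$ of the first two.

\smallskip
\textbf{Step 1: An invariant cone.} Let $\theta\in\EE$, $u=u_\theta$ and $Q=\|u\|_{H^1}^2-\Lambda\|u\|_{L^2}^2$. Testing (\ref{NS}) against $(A-\Lambda)u$ and using (F1),
$$\frac12\frac{dQ}{dt}+\nu\Lambda Q=\ps f{(A-\Lambda)u}-\nu\|(A-\Lambda)u\|_{L^2}^2\le\frac{\|f\|_{L^2}^2}{4\nu}.$$
Since $Q(0)\le0$, we have $Q(t)\le C_f\equiv\|f\|_{L^2}^2/(4\nu^2\Lambda)$ for all $t\ge0$. Expanding $Q$ in eigenfunctions gives
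\begin{equation}\label{cone}
\|u(t)-P_\EE u(t)\|_{H^1}^2\le\Lambda\|P_1u(t)\|_{L^2}^2+2C_f .
\end{equation}
The energy identity and $Q\le C_f$ show that $\log(1+\|u\|_{L^2}^2)$ has a time derivative bounded independently of $\theta$. Together with (\ref{cone}) this gives, uniformly in $\theta\in\EE$ and $t\in[0,T_*+1]$,
\begin{equation}\label{proper}
1+\|\theta\|_{L^2}\simeq1+\|P_\EE u_\theta(t)\|_{L^2}\simeq1+\|u_\theta(t)\|_{H^1}.
\end{equation}
Hence $(t,\theta)\mapsto P_\EE u_\theta(t)$, $0\le t\le t_0$, is a proper homotopy of maps of the finite-dimensional space $\EE$, starting at the identity. By invariance of the Brouwer degree, $\theta\mapsto P_\EE u_\theta(t_0)$ maps $\EE$ onto $\EE$.

\smallskip
\textbf{Step 2: The limit of large amplitude.} Let $\Psi=\cos(2\pi(x_1+x_2))$, $\varphi_2=\nabla^\perp\Psi$ and $\varphi_1=\nabla^\perp\cos(2\pi x_1)$. Fix $\epsilon>0$. For $R\ge1$ choose $\theta_R\in\EE$ with $P_\EE u_{\theta_R}(t_0)=R(\varphi_2+\epsilon\varphi_1)$. By (\ref{proper}) the fields $v_R=u_{\theta_R}/R$ are bounded in $C([0,T_*+1],\Hd^1)$.

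Assume that (\ref{formula}) holds for all $j$ and $\theta$, and extend $g_j$ by zero to $\R$. As (\ref{NS}) is autonomous, the choice $\theta=u_{\theta_R}(\tau)$ gives
$$\ps{v_R(t_0+\tau)}{\phi_j}=\frac{a_j}R+\int_0^{T+1}\ps{g_j(t-\tau)}{v_R(t)}\,dt,\qquad0\le\tau\le1 .$$
Translation is continuous in $L^2$, so for each $j$ these functions of $\tau$ are equicontinuous in $R$. By the $H^1$-bound and the Arzel\`a-Ascoli theorem, $v_R\to v$ in $C([t_0,t_0+1],\Hd)$ along a sequence $R\to\infty$. Moreover
$$B[v_R,v_R]=R^{-2}f-R^{-1}\Big(\frac{dv_R}{dt}+\nu Av_R\Big)\to0$$
in the sense of distributions. For smooth $\phi$, the expression $\ps{B[v,v]}\phi=-\int_\Omega v\cdot(v\cdot\nabla)\phi$ is continuous in $v\in\Hd$. Therefore $B[v(t),v(t)]=0$ for almost every $t$, and by continuity also for $t=t_0$.

By (\ref{cone}) we can write $v(t_0)=\varphi_2+\epsilon\xi_\epsilon$, where $P_\EE\xi_\epsilon=\varphi_1$ and $\|\xi_\epsilon-\varphi_1\|_{H^1}^2\le\Lambda\|\varphi_1\|_{L^2}^2$. Since $B[\varphi_2,\varphi_2]=0$,
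$$B[\varphi_2,\xi_\epsilon]+B[\xi_\epsilon,\varphi_2]=-\epsilon B[\xi_\epsilon,\xi_\epsilon].$$

\smallskip
\textbf{Step 3: The limit $\epsilon\to0$.} Let $\xi=\nabla^\perp\Phi$ be a weak limit point of $\xi_\epsilon$ in $\Hd^1$. Then $P_\EE\xi=\varphi_1$ and $B[\varphi_2,\xi]+B[\xi,\varphi_2]=0$. By (\ref{curl}), the function $\chi=(\Delta+\Lambda)\Phi\in L^2(\Omega)$ satisfies
$$0=J(\Psi,\chi)=2\pi(\partial_1-\partial_2)\big[\sin(2\pi(x_1+x_2))\,\chi\big].$$
So the product in brackets, and hence $\chi$, is almost everywhere a function of $x_1+x_2$. In particular the Fourier coefficient of $\chi$ at $(1,0)$ vanishes. But $P_\EE\xi=\varphi_1$ says that this coefficient equals $(\Lambda-4\pi^2)/2\neq0$, a contradiction.
\end{proof}

\subsection{Plane waves in the span of unforced trajectories}

Let $f=0$ and $\bar\nu=4\pi^2\nu$. Consider the divergence-free waves
\begin{equation}\label{wavedef}
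\mathbf e_{k,n}(t,x)=k^\perp e_k(x)\,e^{-\bar\nu nt}.
\end{equation}
The Stokes equation produces only those with $n=|k|^2$, and about $L$ of these have $n\le L$. We show that the nonlinearity produces many more. Let $L$ be a large integer and $R$ the smallest even integer with $R\ge\sqrt{\log L}$. We consider pairs $(k,n)\in\Z^2\times\Z$ such that, for some $K\ge L^{2/3}$,
\begin{equation}\label{adm}
k\in[K,2K]^2,\qquad 8RK\le n\le L,\qquad n\text{ and }k_1+k_2\text{ are even}.
\end{equation}

\begin{proposition}\label{waves}
Let $f=0$, and let $r>0$ be such that the complex ball $\{\|h\|_\HH\le r\}$ lies in one of the domains $D_M$. There are $C_0,L_0$ such that for all $L\ge L_0$, all $(k,n)$ satisfying (\ref{adm}), all $a\in\R$ and all $\ell\in\YY^*$,
$$|\ell(\mathbf e_{k,n})|\le e^{C_0L}\sup\{|a+\ell(u_h)|:\ h\text{ complex},\ \|h\|_\HH\le r\}.$$
\end{proposition}

We reach the frequency $k$ from a seed frequency $q_0$ by repeated interaction with a background flow made of the four frequencies
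$$q_1=(R,1),\qquad q_2=(1,R),\qquad q_3=(R,-1),\qquad q_4=(-1,R),$$
which have common squared length $\varrho=R^2+1$. Each interaction adds $\varrho$ to the decay rate and costs a fixed power of $L$ in amplitude. The choice $\varrho\simeq\log L$ balances the two effects. The first step is arithmetic. For $m\in\mathbb N_0^4$ we write $|m|=\sum_jm_j$.

\begin{lemma}\label{arith}
If $L$ is large and $(k,n)$ satisfies (\ref{adm}), there are $q_0\in\Z^2\cap[\sqrt n/3,\sqrt n]^2$ and $m\in\mathbb N_0^4$ with $m_3,m_4\le\sqrt n/12$ such that
$$k=q_0+\sum_{j=1}^4m_jq_j,\qquad n=|q_0|^2+\varrho|m| .$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{arith}]
All asymptotics are for $L\to\infty$, uniformly in $(k,n)$. As $n\ge L^{2/3}$, every power of $R$ is negligible compared with every positive power of $n$.

Modulo $\varrho$ the numbers $2$ and $R$ are invertible and $x^2+y^2\equiv(x+Ry)(x-Ry)$. Solving $x+Ry\equiv n$ and $x-Ry\equiv1$ therefore gives integers with $x^2+y^2\equiv n$. For any $s\in x+y+2\varrho\Z$ and $d\in x-y+2\varrho\Z$, the vector $q_0=\frac12(s+d,s-d)$ is congruent to $(x,y)$ modulo $\varrho$. Hence $M=(n-|q_0|^2)/\varrho$ is an integer. Since $n$ is even and $\varrho$ is odd, $M\equiv s$ modulo $2$.

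Let $(y_1,y_2)=k-q_0$, so that $y_1+y_2\equiv M$ modulo $2$. Then $\Sigma=(R+1)M-y_1-y_2$ is even. With $\omega=\varrho/(R+1)\le R$, completing the square gives
$$2\omega\Sigma=n'-(s-\omega)^2-d^2,\qquad n'\equiv2n-2\omega(k_1+k_2)+\omega^2 ,$$
and $n\le n'\le2n$ by (\ref{adm}). Choose $s$ in its progression with $s-\omega\in[\sqrt{n'}-4\varrho,\sqrt{n'}-2\varrho]$. Then $n''\equiv n'-(s-\omega)^2\simeq\varrho\sqrt n$. Next choose $d\in[\sqrt{n''}-4\varrho,\sqrt{n''}-2\varrho]$ in its progression. Then $2\omega\Sigma\simeq\varrho\sqrt{n''}$, so $\Sigma\simeq R^2n^{1/4}$. In particular $2R\le\Sigma\le\sqrt n/6$. Both coordinates of $q_0$ equal $(1+o(1))\sqrt{n'}/2$ and so lie in $[\sqrt n/3,\sqrt n]$.

Choose an integer $a\equiv y_2$ modulo $2$ with $(R-1)a+M-y_1\in[0,2R)$. This number is even. Put $b=M-a$ and
$$2m_4=Ra+b-y_1,\qquad 2m_3=a+Rb-y_2=\Sigma-2m_4,\qquad m_1=a-m_3,\qquad m_2=b-m_4 .$$
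Then $m_3,m_4$ are integers in $[0,\sqrt n/12]$, $|m|=M$, and $\sum_jm_jq_j=(y_1,y_2)$. Finally $aq_1+bq_2=k+O(\sqrt L)$. Solving for $a$ and $b$ gives $a,b\ge K/(2R)>\sqrt L$, so $m_1,m_2\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{waves}]
Let $q_0$ and $m^*$ be given by Lemma \ref{arith}. Note that $|m^*|\le L/\varrho\le L/\log L$. For multi-indices $0\le m\le m^*$, in the coordinatewise order, put
$$k(m)=q_0+\sum_{j=1}^4m_jq_j,\qquad n(m)=|q_0|^2+\varrho|m| ,$$
and let $1_j$ denote the $j$-th unit multi-index.

\smallskip
\textbf{Step 1: A positive recursion.} Let $\mathcal V=\{y\in\R^2:Ry_1>y_2,\ Ry_2>y_1\}$ be the open cone spanned by $q_1$ and $q_2$. We have
$$k(m)=\big(q_0-2(m_4,m_3)\big)+(m_1+m_3)q_1+(m_2+m_4)q_2 .$$
The first term has coordinates in $[\sqrt n/6,\sqrt n]$, so it lies in $\mathcal V$ once $R>6$. Hence $k(m)\in\mathcal V$. For large $L$ also $2\varrho\le|k(m)|^2\le L^2$. With the signs $(\iota_1,\iota_2,\iota_3,\iota_4)=(1,-1,1,-1)$, the definition of $\mathcal V$ gives
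\begin{equation}\label{signs}
q_j\cdot y\ge1,\qquad\iota_j\,q_j\wedge y\ge1\qquad\forall\ y\in\mathcal V\cap\Z^2,\ 1\le j\le4 .
\end{equation}
The numbers $d_m=|k(m)|^2-n(m)$ satisfy $d_0=0$ and $d_m-d_{m-1_j}=2q_j\cdot k(m-1_j)$ whenever $m_j\ge1$. Thus $1\le d_m\le L^2$ for $m\ne0$. Define $c_0=1$ and
\begin{equation}\label{rec}
d_mc_m=\sum_{j:\,m_j\ge1}\iota_j\big(q_j\wedge k(m-1_j)\big)\Big(1-\frac{\varrho}{|k(m-1_j)|^2}\Big)c_{m-1_j},\qquad0\ne m\le m^* .
\end{equation}
By (\ref{signs}), every coefficient on the right lies in $[1/2,L^2]$. By induction $(2L^2)^{-|m|}\le c_m\le(4L^2)^{|m|}$, and therefore
\begin{equation}\label{cm}
e^{-3L}\le c_m\le e^{3L}.
\end{equation}

\smallskip
\textbf{Step 2: The wave as a Taylor coefficient.} For $z\in\C^4$ let
$$\Psi_z=\nu\sum_{j=1}^4\iota_jz_je_{q_j},\qquad\theta_z=\nabla^\perp\Psi_z,\qquad h_z=\nabla^\perp\Delta^{-1}\sum_{m\le m^*}c_mz^me_{k(m)} .$$
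The last sum has at most $L^4$ terms. By (\ref{CM}) and (\ref{cm}) there is $C_2$, independent of $L,k,n$, such that
\begin{equation}\label{poly}
\|\theta_z+\zeta h_z\|_\HH\le r\qquad\text{if }\max_j|z_j|\le e^{-C_2R},\quad|\zeta|\le e^{-C_2L}.
\end{equation}
For real $\theta$ with $A\theta=4\pi^2\varrho\,\theta$ we have $B[\theta,\theta]=0$, so $u_\theta(t)=e^{-\bar\nu\varrho t}\theta$. By analytic continuation $u_{\theta_z}(t)=e^{-\bar\nu\varrho t}\theta_z$. Expand, in $\YY$,
$$\partial_\zeta u_{\theta_z+\zeta h_z}\big|_{\zeta=0}=\sum_{m\in\mathbb N_0^4}z^mV_m,\qquad\chi_m=\curl V_m .$$
By Lemma \ref{holo} the left side solves the linearised equation with initial condition $h_z$. Take the curl, use (\ref{curl}) and compare coefficients of $z^m$. For $m\le m^*$ we obtain
$$\partial_t\chi_m-\nu\Delta\chi_m=-\nu e^{-\bar\nu\varrho t}\sum_{j:\,m_j\ge1}\iota_j\,J\big(e_{q_j},(1+4\pi^2\varrho\Delta^{-1})\chi_{m-1_j}\big),\qquad\chi_m(0)=c_me_{k(m)} .$$
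Since $J(e_q,e_y)=-4\pi^2(q\wedge y)e_{q+y}$, the recursion (\ref{rec}) says precisely that the functions $c_me_{k(m)}e^{-\bar\nu n(m)t}$ solve this triangular system. By uniqueness for the heat equation and induction on $|m|$, they equal $\chi_m$. For $m=m^*$ this gives
\begin{equation}\label{Vm}
V_{m^*}=\frac{c_{m^*}}{2\pi\mathrm i\,|k|^2}\,\mathbf e_{k,n}.
\end{equation}

\smallskip
\textbf{Step 3: Cauchy's estimate.} The number $\ell(V_{m^*})$ is the coefficient of $\zeta z^{m^*}$ in $a+\ell(u_{\theta_z+\zeta h_z})$. Let $\eta$ be the supremum in the statement. Cauchy's estimate on the polydisc (\ref{poly}) yields $|\ell(V_{m^*})|\le\eta\,e^{C_2L+C_2R|m^*|}\le\eta\,e^{2C_2L}$. The result follows from (\ref{Vm}), (\ref{cm}) and $|k|\le L$.
\end{proof}

\section{Estimates for functions of one variable}\label{sec:one}

\subsection{Propagation of smallness}

The following is a standard form of the two-constants theorem.

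\begin{lemma}\label{twoconst}
Let $D\subset\C$ be open and connected, $I\subset D\cap\R$ a compact interval, $D_0\subset D$ compact, and $\mu>0$. There is $\kappa\in(0,1)$ with the following property. If $F$ is holomorphic with $|F|\le1$ on $D$, and $|F|\le\delta$ on a subset of $I$ of measure at least $\mu$, then $|F|\le\delta^\kappa$ on $D_0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{twoconst}]
We may assume $\delta<1$. Choose a smooth Jordan domain $D'$ whose closure lies in $D$ and whose boundary contains $I$, and a closed disc in $D'$. For poles in this disc the Poisson kernel of $D'$ is at least some $c>0$. Since $\log|F|$ is subharmonic and nonpositive, $|F|\le\delta^{c\mu}$ on the disc. Now apply the three-circles theorem along finitely many chains of discs in $D$ that lead to a cover of $D_0$.
\end{proof}

\subsection{Concentrated exponential sums}

We need sums of decaying exponentials that peak at $t_0$ and contain no slowly decaying terms. In the variable $e^{-2\bar\nu t}$ these are incomplete polynomials in the sense of \cite{L77}.

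\begin{lemma}\label{bump}
Given $\bar\nu,T,t_0>0$, there are an integer $A_0$ and $c,C>0$ such that for every odd $M\ge1$ there is a real function
$$F(t)=\sum_{j=M}^{A_0M}a_je^{-2\bar\nu jt},\qquad F(t_0)=1,\qquad\sum_j|a_j|\le e^{CM},$$
for which $\int_0^TF^2$ is at most $C/M$ if $t_0<T$, at most $C/M^2$ if $t_0=T$, and at most $Ce^{-cM}$ if $t_0>T$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{bump}]
Put $w=e^{-2\bar\nu t}$, $w_0=e^{-2\bar\nu t_0}\in(0,1)$ and $y=w-w_0$. Choose an integer $A_1$ with $(1-w_0)^{A_1}\le w_0^2$ and let
$$G(w)=1-(1-w/w_0)^2(1-w)^{A_1}.$$
Then $G(0)=0$ and $G(w_0)=1$. Treating $w\le w_0$ and $w\ge w_0$ separately shows that $0\le G\le1$ on $[0,1]$. With $\mathsf T_M$ the Chebyshev polynomial, define
$$S(w)=\frac{\mathsf T_M(y)}{\mathsf T_M'(0)\,y},\qquad S(w)=\frac{1-\mathsf T_M(1-y)}{M^2y},\qquad S(w)=\Big(\frac{1-w}{1-w_0}\Big)^M$$
in the cases $t_0<T$, $t_0=T$ and $t_0>T$, respectively. Each $S$ is a polynomial in $w$ of degree at most $M$ with $S(w_0)=1$, and the absolute values of its coefficients sum to at most $e^{CM}$.

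Let $t\in[0,T]$. In the first case $|\mathsf T_M(y)|=|\sin(M\arcsin y)|$, so $|S|\le\min(1,1/(M|y|))$. In the second case $y\in[0,1]$ and $|\mathsf T_M'|\le M^2$ on $[-1,1]$, so $|S|\le\min(1,2/(M^2y))$. In the third case $w\ge e^{-2\bar\nu T}>w_0$, so $|S|\le e^{-cM}$.

Set $F=G(w)^MS(w)$. This polynomial is divisible by $w^M$ and has degree at most $A_0M$, where $A_0=A_1+3$. The absolute values of its coefficients again sum to at most $e^{CM}$. Since $|F|\le|S|$ and $|dt/dw|$ is bounded for $t\in[0,T]$, the bounds on $\int_0^TF^2$ follow by integrating in $y$.
\end{proof}

\end{document}
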